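# Local convergence rates of convex variational regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimate of Burger and Osher bounds the Bregman distance of a regularized solution by the noise level δ, provided that a source condition holds on the whole domain. For the total variation, a single corner in the image violates this condition. We assume the source condition only in an open set U and prove the rate O(δ) for the part of the Bregman distance located in compact subsets of U. The setting is periodic, and the normal operator is an invertible elliptic pseudodifferential operator of order −2a. For pointwise penalties that are bounded under small smooth perturbations of the solution, the result holds for all a ≥ 0. For the total variation it holds for a < 1, however irregular the solution is outside U. It then requires a mild regularity of the calibrating vector field, which is automatic in the plane if a < 1/2. This case extends to the Radon transform on the whole plane and gives the rate O(δ) for polygons away from their corners. For every a > 1 the total variation estimate fails to hold uniformly, even on bounded sets of images. The case a = 1 remains open.

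## 1. Introduction

Variational regularization approximates a solution $\tilde u$ of

$$Ku=f \tag{1.1}$$

from data $g$ in a Hilbert space $\mathcal H$, with $\|g-f\|_{\mathcal H}\le\delta$, by a minimizer $u^\lambda$ of

$$\frac\lambda2\|Ku-g\|_{\mathcal H}^2+J(u). \tag{1.2}$$

The basic quantitative result for convex $J$ is due to Burger and Osher [3, theorems 1 and 2]. Under the source condition $K^*\tilde w\in\partial J(\tilde u)$, the Bregman distance $d$ between $u^\lambda$ and $\tilde u$ satisfies

$$d\le\frac{\|\tilde w\|_{\mathcal H}^2}{2\lambda}+\frac{\lambda\delta^2}{2}, \tag{1.3}$$

so that $d=O(\delta)$ for $\lambda\sim\delta^{-1}$. The hypothesis is global. For the total variation it already excludes the indicator function of a square (cf [3, 15]), and (1.3) then says nothing even about the straight sides.

Later work has varied the strength of the hypothesis while keeping it global. Weaker conditions give slower rates, with converse results (cf [6, 9, 10, 16]), and stronger ones give faster rates (cf [8, 19]). In these theories the worst singularity determines the rate. For total variation penalties, geometric refinements under global source conditions are obtained in [4, 5, 11, 13]. Results without a source condition are known for denoising, concerning level sets (cf [4, 12]) and elementwise errors on grids (cf [21]). We are not aware of an earlier local version of (1.3) for ill-posed problems.

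A local statement needs more structure than the arbitrary $K$ and $J$ of [3]. We work on the torus $\Omega=(\mathbb R/2\pi\mathbb Z)^N$, write $\|\cdot\|_s$ for the norm of $H^s=H^s(\Omega)$, fix $a\ge0$, and assume throughout:

- **(K)** $K:H^{-a}\to\mathcal H$ is bounded and linear, and $K^*K:H^{-a}\to H^a$ has an inverse $A$ which is a pseudodifferential operator of order $2a$ and type $(1,0)$.
- **(J)** $J:H^{-a}\to[0,\infty]$ is proper, convex and lower semicontinuous.

Condition (K) covers denoising ($a=0$) and deconvolution with a nowhere vanishing elliptic symbol of order $-a$. It implies $\|Ku\|_{\mathcal H}\sim\|u\|_{-a}$. Hence (1.2) has a unique minimizer, and (1.1) is ill-posed in $L^2$ for $a>0$.

We prove a bound of the form (1.3) inside any open set in which the source condition holds. Theorem 1 treats pointwise penalties that are bounded near $\tilde u$. Theorem 2, the main result, treats the total variation for $a<1$ under the regularity conditions (R1) and (R2) below. Theorem 3 shows that theorem 2 cannot be extended to any $a>1$.

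The scheme of a local energy estimate with a remainder in a weak norm is borrowed from Nitsche and Schatz [18]. For $K=I$, testing with cutoff functions is classical (cf [2]). The difficulty for the total variation is that a cutoff produces an error of the size of $\|u^\lambda-\tilde u\|_{L^1}$, whereas the fitting term controls only the $H^{-a}$ norm. The inequality that closes this gap is proposition 1.

Section 2 introduces local source conditions and local Bregman distances. Section 3 contains the estimates, a converse result and the counterexample. Section 4 treats Tikhonov and entropy regularization, and section 5 treats piecewise constant images and tomography.

## 2. Local notions and conditions

Let $U\subset\Omega$ be open. The space $H^s(U)$ consists of restrictions and carries the quotient norm, and $\langle\cdot,\cdot\rangle$ is the duality between $H^a$ and $H^{-a}$. Put

$$v=u^\lambda-\tilde u,\qquad p^\lambda=\lambda K^*(g-Ku^\lambda),\qquad \xi=AK^*(g-f).$$

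The optimality condition for (1.2) reads

$$p^\lambda\in\partial J(u^\lambda),\qquad v+\lambda^{-1}Ap^\lambda=\xi. \tag{2.1}$$

The *local noise level* is $\delta_U=\|\xi\|_{H^{-a}(U)}$. It satisfies $\delta_U\le C\delta$.

### 2.1. Local source conditions

Since $\mathcal R(K^*)=H^a$, the source condition of [3] asks for a subgradient in $H^a$. We call $J$ *pointwise* if

$$J(u_0+\phi(u_1-u_0))+J(u_1-\phi(u_1-u_0))\le J(u_0)+J(u_1) \tag{2.2}$$

for all $u_0,u_1\in H^{-a}$ and all smooth $\phi$ with $0\le\phi\le1$. Functionals $\int j(x,u)\,dx$ with $j(x,\cdot)$ convex have this property, and so does the norm of a measure.

**Definition 1.** *For pointwise $J$, an element $\tilde u$ with $J(\tilde u)<\infty$ satisfies the source condition in $U$ if there is $\tilde p\in H^a(U)$ such that*

$$J(\tilde u+\psi)\ge J(\tilde u)+\langle\tilde p,\psi\rangle$$

*for all $\psi\in H^{-a}$ with compact support in $U$.*

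The total variation $J(u)=|Du|(\Omega)$, which we consider for $N\ge2$, is not pointwise. Let $u\in BV(U)\cap H^{-a}(U)$, and let $z$ be a vector field with $|z|\le1$ and $\operatorname{div}z\in H^a(U)$. Following Anzellotti [1], define

$$\int\phi\,(z,Du)=-\langle\operatorname{div}z,\phi u\rangle-\int u\,z\cdot\nabla\phi\,dx,\qquad\phi\in C_c^\infty(U). \tag{2.3}$$

Mollifications $u_\epsilon$ converge to $u$ locally in $L^1\cap H^{-a}$, and $\int\phi|\nabla u_\epsilon|\to\int\phi|Du|$. Therefore

$$\int\phi\,(|\nabla u_\epsilon|-z\cdot\nabla u_\epsilon)\,dx\to\int\phi\,\big(|Du|-(z,Du)\big). \tag{2.4}$$

In particular, $|Du|-(z,Du)$ is a non-negative measure.

**Definition 2.** *For the total variation, $\tilde u\in H^{-a}$ satisfies the source condition in $U$ if $\tilde u|_U\in BV(U)$ and there is a field $\tilde z$ on $U$, called a calibration, with*

$$|\tilde z|\le1,\qquad\tilde p:=-\operatorname{div}\tilde z\in H^a(U),\qquad(\tilde z,D\tilde u)=|D\tilde u|.$$

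Here $\tilde u$ need not even be a function outside $U$. For $U=\Omega$, both definitions reduce to the condition of [3]. In both cases we put $\rho=\|\tilde p\|_{H^a(U)}$.

With $\Delta_hw(x)=w(x+h)-w(x)$, our regularity conditions on the calibration are:

- **(R1)** $\tilde p\in L^N(U)$.
- **(R2)** $\|\Delta_h\tilde z\|_{L^1(U\cap(U-h))}\le Z|h|^\gamma$ for all $h$, with some $Z$ and some $\gamma\in[0,a]$ satisfying $\gamma>2a-1$.

Condition (R1) is automatic if $a\ge N/2-1$, and thus in the plane. Condition (R2) is automatic if $a<1/2$, with $\gamma=0$. For every $a<1$ it holds if $\tilde z\in H^a(U)$.

### 2.2. Local Bregman distances

For pointwise $J$ and $\phi\in C_c^\infty(U)$ with $0\le\phi\le1$, let

$$d_\phi=J(\tilde u+\phi v)-J(\tilde u)-\langle\tilde p,\phi v\rangle .$$

By (2.2) and (2.1),

$$0\le d_\phi\le J(u^\lambda)-J(u^\lambda-\phi v)-\langle\tilde p,\phi v\rangle\le\langle p^\lambda-\tilde p,\phi v\rangle. \tag{2.5}$$

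For the total variation, homogeneity gives $\langle p^\lambda,\cdot\rangle\le J$ and $\langle p^\lambda,u^\lambda\rangle=J(u^\lambda)$. By the Hahn–Banach theorem, $p^\lambda=-\operatorname{div}z^\lambda$ with $|z^\lambda|\le1$. In particular, $\|p^\lambda\|_{-1}\le C$. The non-negative measure $|Du^\lambda|-(z^\lambda,Du^\lambda)$ has total mass zero and hence vanishes.

On $U$ we put $\zeta=z^\lambda-\tilde z$ and define

$$\mu^\lambda=|Du^\lambda|-(\tilde z,Du^\lambda),\qquad e^\lambda=\mu^\lambda+|D\tilde u|-(z^\lambda,D\tilde u)=(\zeta,Dv).$$

Thus $0\le\mu^\lambda\le e^\lambda$. If $U=\Omega$, then $d_1$ and $\mu^\lambda(\Omega)$ are the distance $d$ in (1.3), and $e^\lambda(\Omega)$ is the symmetric Bregman distance.

## 3. Local convergence rates

Fix an open set $V\Subset U$. Choose $\eta_k\in C_c^\infty(U)$, $k\ge0$, with $0\le\eta_k\le1$ and $\eta_0=1$ on $V$, such that

- $\eta_{k+1}=1$ within distance $c2^{-k}$ of $\operatorname{supp}\eta_k$;
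- $\|\eta_k\|_{C^l}\le C_l2^{kl}$ for every $l$.

The symbol $\Gamma_k$ denotes any quantity $C2^{Mk}$ with $C$ and $M$ independent of $k$, $\lambda$, the data and the parameter $\epsilon$ below.

We use the following standard absorption argument (cf [7]). Suppose that $0\le X_k\le\Gamma_kX_*$ for some finite $X_*$, and that

$$X_k\le\epsilon X_{k+1}+C_\epsilon\Gamma_k\Lambda\qquad\text{for all }k\ge0,\ \epsilon\in(0,1). \tag{3.1}$$

Then $X_0\le C\Lambda$, with $C$ independent of $X_*$. To see this, let $M$ serve for both bounds, take $\epsilon=2^{-M-2}$, multiply (3.1) by $2^{-(M+1)k}$, and sum over $k$.

**Lemma 1.** *Let $p\in H^a$ satisfy $\|p\|_{-m}\le L$ for some $m\ge1$, and let $v+\lambda^{-1}Ap=\xi$ in $U$. Put*

$$\beta_k=\|\eta_kv\|_{-a},\qquad P_k=\|\eta_kp\|_a,\qquad S_k=\lambda\beta_k^2+\lambda^{-1}P_k^2 .$$

*There is $c>0$ such that, for all $k$ and all $\epsilon\in(0,1)$,*

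$$\langle p-\tilde p,\eta_k^2v\rangle+cS_k\le\epsilon S_{k+1}+C_\epsilon\Gamma_k\Big(\lambda\delta_U^2+\frac{\rho^2+L^2}{\lambda}\Big).$$

**Proof.** We have $\eta_kAp=A(\eta_kp)+r_k$, where

$$r_k=[\eta_k,A]\eta_{k+1}p+\eta_kA(1-\eta_{k+1})p .$$

We use two standard facts (cf [20]). The commutator maps $H^{a-1}$ to $H^{-a}$, with norm bounded by $C\|\eta_k\|_{C^l}$ for some $l$. The kernel of $A$ is smooth off the diagonal, and each of its derivatives is bounded by a negative power of the distance to the diagonal.

These facts and interpolation between $H^{-m}$ and $H^a$ give

$$\|r_k\|_{-a}\le\Gamma_k(\|\eta_{k+1}p\|_{a-1}+L)\le\epsilon P_{k+1}+C_\epsilon\Gamma_kL .$$

Now $\eta_kv+\lambda^{-1}A(\eta_kp)=\eta_k\xi-\lambda^{-1}r_k$. Apply $K$, take squared norms and use $K^*KA=I$. This yields

$$2\langle\eta_kp,\eta_kv\rangle+\lambda\|K\eta_kv\|_{\mathcal H}^2+\lambda^{-1}\|KA\eta_kp\|_{\mathcal H}^2=\lambda\|K(\eta_k\xi-\lambda^{-1}r_k)\|_{\mathcal H}^2 .$$

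The two squared norms on the left, with their weights, sum to at least a fixed multiple of $S_k$. The right-hand side is at most

$$C\epsilon^2S_{k+1}+C_\epsilon\Gamma_k(\lambda\delta_U^2+L^2/\lambda).$$

Finally, $|\langle\tilde p,\eta_k^2v\rangle|\le\Gamma_k\rho\beta_k$. By Young's inequality this is at most a small multiple of $\lambda\beta_k^2$ plus $\Gamma_k\rho^2/\lambda$. The assertion follows after renaming $\epsilon$. □

### 3.1. Pointwise penalties

**Theorem 1** (pointwise penalties). *Let $a\ge0$, let $J$ be pointwise, and let $\tilde u$ satisfy the source condition in $U$. Assume that there are $m\ge1$, $r>0$ and $J_0<\infty$ with*

$$J(\tilde u+\psi)\le J_0\qquad\text{whenever }\|\psi\|_m\le r. \tag{3.2}$$

*Let $V\Subset U$ and $\phi\in C_c^\infty(V)$ with $0\le\phi\le1$. If $\lambda\delta^2\le1$, then*

$$d_\phi+\lambda\|u^\lambda-\tilde u\|_{H^{-a}(V)}^2\le C\Big(\frac{1+\rho^2}{\lambda}+\lambda\delta_U^2\Big),$$

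*where $C$ depends only on $K,U,V,\phi,m,r,J_0$. In particular, $d_\phi=O(\delta)$ for $\lambda\sim\delta^{-1}$.*

**Proof.** For $\|\psi\|_m\le r$, the subgradient inequality and $J\ge0$ give

$$\langle p^\lambda,\psi\rangle\le J_0+\langle p^\lambda,v\rangle=J_0+\lambda\langle g-f-Kv,Kv\rangle_{\mathcal H}\le J_0+\lambda\delta^2/4 .$$

Hence lemma 1 applies with $L=(J_0+1)/r$.

By (2.5), $\langle p^\lambda-\tilde p,\eta_k^2v\rangle\ge0$. So (3.1) holds for $X_k=S_k$ and $\Lambda=(1+\rho^2)/\lambda+\lambda\delta_U^2$, and $S_0\le C\Lambda$. Using (2.5) once more, we obtain $d_\phi\le C(P_0+\rho)\beta_0\le C\Lambda$. □

### 3.2. Total variation

**Theorem 2** (total variation). *Let $N\ge2$ and $0\le a<1$, and let $J$ be the total variation. Let $\tilde u$ satisfy the source condition in $U$ with a calibration obeying (R1) and (R2). Then, for every $V\Subset U$, every $\lambda>0$ and all data $g$,*

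$$e^\lambda(V)+\lambda\|u^\lambda-\tilde u\|_{H^{-a}(V)}^2\le C\Big(\frac{1+\rho^2}{\lambda}+\lambda\delta_U^2\Big). \tag{3.3}$$

*The constant depends only on $K$, $U$, $V$ and $\tilde z$. In particular, $\mu^\lambda(V)=O(\delta)$ for $\lambda\sim\delta^{-1}$.*

We use the notation of lemma 1 with $p=p^\lambda$, and put $E_k=\int\eta_k^2\,de^\lambda$. By (2.3),

$$E_k=\langle p^\lambda-\tilde p,\eta_k^2v\rangle-2\int\eta_kv\,\zeta\cdot\nabla\eta_k\,dx. \tag{3.4}$$

The last term is the cutoff error. It is controlled as follows.

**Proposition 1.** *Under the assumptions of theorem 2, with $Q=1+\rho+P_{k+1}$,*

$$\int\eta_k|v|\,|\zeta|\,dx\le\Gamma_k\Big(\sqrt{\beta_{k+1}E_{k+1}}+\beta_{k+1}\sqrt Q\Big).$$

The idea is that the two calibrations must nearly agree wherever one of the two functions oscillates. We make this precise in two lemmas.

Fix $k$ and write $\eta=\eta_k$. Let $c_N$ be the constant in the isoperimetric inequality $c_N|G|^{1-1/N}\le\operatorname{Per}(G)$. Using (R1), choose $s_0\le1/4$ with $s_0^{-1}\le\Gamma_k$ such that

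- $\eta_{k+1}=1$ within distance $4s_0$ of $\operatorname{supp}\eta$;
- $\|\tilde p\|_{L^N(B_{3s_0}(x))}\le c_N/2$ for all $x\in\operatorname{supp}\eta$.

Let $O$ be the $3s_0$-neighbourhood of $\operatorname{supp}\eta$. Put $y=(z^\lambda+\tilde z)/2$ and $\sigma=1-|y|$. The parallelogram law gives $|y|^2+|\zeta|^2/4\le1$, and hence

$$|\zeta|^2\le8\sigma. \tag{3.5}$$

For $w$ smooth near $\overline O$, define

$$e_w=|\nabla w|-y\cdot\nabla w\ge0,\qquad E_w=\int_Oe_w\,dx .$$

The first lemma uses the method of difference quotients with a truncated test function.

**Lemma 2.** *For $0<s\le s_0$, $|h|\le2s$ and $\tau>0$,*

$$\int\eta^2|\zeta|^2\min(|\Delta_hw|,\tau)\,dx\le CsE_w+\Gamma_kQ\tau s^{1+\gamma}.$$

**Proof.** Let $G_h$ be $\Delta_hw$ truncated to $[-\tau,\tau]$, and let $\chi_h$ be the indicator function of $\{|\Delta_hw|<\tau\}$. Then $\nabla G_h=\chi_h\Delta_h\nabla w$ almost everywhere. By (3.5), it suffices to bound the finite quantity

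$$Y=\sup_{|h|\le2s}\int\eta^2\sigma|G_h|\,dx .$$

Let a superscript $+$ denote evaluation at $x+h$. We have

$$\begin{aligned}\Delta_hy\cdot\Delta_h\nabla w&=(|\nabla w^+|-y\cdot\nabla w^+)+(|\nabla w|-y^+\cdot\nabla w)-e_w^+-e_w\\&\ge\sigma|\nabla w^+|-e_w^+-e_w .\end{aligned}$$

Multiply by $\eta^2\chi_h$ and integrate by parts. This gives

$$I(h):=\int\eta^2\sigma\chi_h|\nabla w^+|\le2E_w-\int\eta^2G_h\,\Delta_h\operatorname{div}y-2\int\eta\,G_h\nabla\eta\cdot\Delta_hy. \tag{3.6}$$

Since $\gamma\le a<1$, the first integral on the right is bounded in modulus by

$$C\tau|h|^a\|\eta_{k+1}\operatorname{div}y\|_a\le\Gamma_kQ\tau s^\gamma .$$

For the second, use $|\Delta_hy|\le|\Delta_h\tilde z|+\frac12|\zeta|+\frac12|\zeta^+|$. By (R2),

$$\int\eta|G_h||\Delta_h\tilde z|\le C\tau s^\gamma .$$

By the Cauchy–Schwarz inequality and (3.5),

$$\int\eta|G_h||\zeta|\le C\sqrt{\tau Y}.$$

Since $G_h(x-h)=-G_{-h}(x)$, a change of variables gives

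$$\int\eta|G_h||\zeta^+|=\int\eta(x-h)|G_{-h}||\zeta|\,dx\le C\sqrt{\tau Y}+\Gamma_k\tau s .$$

Inserting these bounds in (3.6), we find for all $|h|\le2s$ that

$$I(h)\le2E_w+\Gamma_kQ\tau s^\gamma+\Gamma_k\sqrt{\tau Y}.$$

On the other hand, differentiating the Lipschitz function $t\mapsto G_{th}(x)$ shows that

$$|G_h(x)|\le|h|\int_0^1\chi_{th}(x)\,|\nabla w(x+th)|\,dt .$$

Hence $Y\le2s\sup_{|h|\le2s}I(h)$. The lemma follows from $\Gamma_ks\sqrt{\tau Y}\le Y/2+\Gamma_k\tau s^2$. □

The second lemma passes from differences to convolutions. It adapts the usual density estimate for sets with curvature in $L^N$ (cf [4, 12, 14]) to level sets that are only approximately calibrated.

**Lemma 3.** *Let $0<s\le s_0$. Let $\psi$ be supported in $B_s(0)$, with $\int\psi=0$ and $|\psi|\le Cs^{-N}$. Then, for $x\in\operatorname{supp}\eta$ and $\tau>0$,*

$$\min(|\psi*w(x)|,\tau)\le\frac C{s^N}\int_{|h|\le2s}\min(|\Delta_hw(x)|,\tau)\,dh+\frac C{s^{N-1}}\int_{B_{2s}(x)}e_w .$$

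**Proof.** Write $B_r=B_r(x)$. Fix $\theta\in(0,1/2)$ with $\theta|B_2|<(c_N/8N)^N$. We claim that

$$|\{w>t_0\}\cap B_{2s}|\le\theta|B_{2s}|\quad\Longrightarrow\quad\int_{B_s}(w-t_0)_+\le Cs\int_{B_{2s}}(|\nabla w|-\tilde z\cdot\nabla w). \tag{3.7}$$

By mollification, we may assume in proving this that $\tilde z$ is smooth, with $|\tilde z|\le1$ and $\|\operatorname{div}\tilde z\|_{L^N(B_{2s})}\le c_N/2$. For a regular value $t>t_0$ of $w$, put

$$F(r)=|\{w>t\}\cap B_r|,\qquad\mathcal E_t=\int_{\{w=t\}\cap B_{2s}}\Big(1-\tilde z\cdot\frac{\nabla w}{|\nabla w|}\Big)\,dS .$$

Apply the divergence theorem on $\{w>t\}\cap B_r$, followed by Hölder's inequality. For almost every $r<2s$, the area of $\{w=t\}\cap B_r$ is then at most $\mathcal E_t+\frac{c_N}2F^{1-1/N}+F'$. The isoperimetric inequality therefore gives

$$\frac{c_N}2F(r)^{1-1/N}\le\mathcal E_t+2F'(r).$$

Suppose that $\mathcal E_t<\frac{c_N}4F(s)^{1-1/N}$. Then $(F^{1/N})'\ge c_N/8N$ on $(s,2s)$, which contradicts $F(2s)\le\theta|B_{2s}|$. Thus

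$$F(s)\le CsF(s)^{1-1/N}\le Cs\,\mathcal E_t .$$

Integration over $t>t_0$ and the coarea formula prove (3.7).

Now let $t_+$ be the least $t_0$ that satisfies the hypothesis of (3.7). Let $t_-$ be the greatest $t_0$ with $|\{w<t_0\}\cap B_{2s}|\le\theta|B_{2s}|$. Since $\theta<1/2$, we have $t_-\le t_+$.

Apply (3.7) to $(w,\tilde z)$ and to $(-w,-\tilde z)$, and note that $|\nabla w|-\tilde z\cdot\nabla w\le2e_w$. As $\psi$ has mean zero, we obtain

$$|\psi*w(x)|\le C(t_+-t_-)+Cs^{1-N}\int_{B_{2s}}e_w .$$

Each of the sets $\{w\ge t_+\}$ and $\{w\le t_-\}$ fills at least the fraction $\theta$ of $B_{2s}$. On one of them, $w$ differs from $w(x)$ by at least $(t_+-t_-)/2$. Hence $\min(t_+-t_-,\tau)$ is at most $2/\theta$ times the mean of $\min(|\Delta_hw(x)|,\tau)$ over $|h|\le2s$. □

**Proof of proposition 1.** Write $\beta=\beta_{k+1}$. We may assume $\beta>0$. Let $u_1$ and $u_2$ be mollifications of $u^\lambda$ and $\tilde u$, with the same small radius less than $s_0$. Put $\bar v=u_1-u_2$ and $E=E_{u_1}+E_{u_2}$.

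By (2.4), $\limsup E\le E_{k+1}/2$ as the radius tends to zero. On $O$, the function $\bar v$ is a mollification of $\eta_{k+1}v$.

Let $\varphi_s$ be a standard mollifier supported in $B_s(0)$, and let $s_j=2^{-j}s_0$. On $\operatorname{supp}\eta$ we have

$$\bar v=\varphi_{s_0}*\bar v+\sum_{j\ge0}v_j,\qquad v_j=(\varphi_{s_{j+1}}-\varphi_{s_j})*\bar v .$$

By Plancherel's theorem, the first term has $L^2(\operatorname{supp}\eta)$ norm at most $\Gamma_k\beta$, and

$$\|v_j\|_{L^2(\operatorname{supp}\eta)}\le\tau_j:=Cs_j^{-a}\beta .$$

Apply lemma 3 to $u_1$ and $u_2$ with $s=s_j$ and $\tau=\tau_j$. Multiply by $\eta^2|\zeta|^2$ and integrate. Lemma 2 and the bound $|\zeta|\le2$ give

$$\int\eta^2|\zeta|^2\min(|v_j|,\tau_j)\le Cs_jE+\Gamma_kQ\tau_js_j^{1+\gamma}.$$

Moreover,

$$\int_{\operatorname{supp}\eta}\max(|v_j|,v_j^2/\tau_j)\le C\tau_j .$$

The product of this minimum and this maximum is $v_j^2$. The Cauchy–Schwarz inequality therefore yields

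$$\int\eta|\zeta||v_j|\le Cs_j^{(1-a)/2}\sqrt{\beta E}+\Gamma_k\,s_j^{(1+\gamma)/2-a}\,\beta\sqrt Q .$$

Both exponents of $s_j$ are positive, because $a<1$ and $\gamma>2a-1$. Sum over $j$ and let the radius tend to zero. Since $\bar v\to v$ in $L^1(\operatorname{supp}\eta)$, the assertion follows. □

**Proof of theorem 2.** By proposition 1, the inequality $Q\ge1$ and three applications of Young's inequality, the last term of (3.4) is bounded in modulus by

$$\begin{aligned}\epsilon E_{k+1}+C_\epsilon\Gamma_k\beta_{k+1}\sqrt Q&\le\epsilon E_{k+1}+\epsilon\lambda\beta_{k+1}^2+C_\epsilon\Gamma_k\frac Q\lambda\\&\le\epsilon(E_{k+1}+S_{k+1})+C_\epsilon\Gamma_k\frac{1+\rho^2}\lambda .\end{aligned}$$

Lemma 1 applies with $m=1$ and $L=C$. Together with (3.4), it gives (3.1) for

$$X_k=E_k+S_k,\qquad\Lambda=\frac{1+\rho^2}\lambda+\lambda\delta_U^2 .$$

The required growth bound holds because $e^\lambda(U)$, $\|v\|_{-a}$ and $\|p^\lambda\|_a$ are finite. Hence $E_0+S_0\le C\Lambda$, which implies (3.3). □

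### 3.3. Limits of the estimate

The local source condition is necessary for the bound on the second term in (3.3).

**Proposition 2** (exact data). *Let $J$ be the total variation, $\tilde u\in BV(\Omega)\cap H^{-a}$ and $g=f$. If $\|u^\lambda-\tilde u\|_{H^{-a}(U)}=O(\lambda^{-1})$ along a sequence $\lambda\to\infty$, then $\tilde u$ satisfies the source condition in every $V\Subset U$.*

**Proof.** By (2.1), $Ap^\lambda$ is bounded in $H^{-a}(U)$. Since $p^\lambda$ is bounded in $H^{-1}$, interior elliptic regularity shows that it is bounded in $H^a(V)$.

Comparison with $\tilde u$ in (1.2) shows that $u^\lambda\to\tilde u$ in $H^{-a}$ and $J(u^\lambda)\le J(\tilde u)$. Hence $u^\lambda\to\tilde u$ also in $L^1$.

Along a subsequence, $z^\lambda\to\tilde z$ weakly-* in $L^\infty$ and $p^\lambda\to-\operatorname{div}\tilde z$ weakly in $H^a(V)$. For $0\le\phi\in C_c^\infty(V)$, lower semicontinuity and (2.3) give

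$$\int\phi|D\tilde u|\le\liminf\int\phi\,(z^\lambda,Du^\lambda)=\int\phi\,(\tilde z,D\tilde u).$$

The reverse inequality always holds. □

Thus, for planar images of bounded variation and $a<1/2$, the source condition holds locally in $U$ if and only if the exact-data error is $O(\lambda^{-1})$ locally in $H^{-a}(U)$.

For $a>1$, errors can travel into $U$ along the level lines.

**Theorem 3** (failure for $a>1$). *Let $N=2$, $a>1$, $K=(1-\Delta)^{-a/2}$, $\mathcal H=L^2$ and $U=(-\frac12,\frac12)^2$, and let $J$ be the total variation. There are*

- *smooth functions $\tilde u_n$, bounded in $H^1$, with $\tilde u_n=x_2$ in $U$;*
- *parameters $\lambda_n\to\infty$ and data $g_n$ with $\|g_n-K\tilde u_n\|_{\mathcal H}\le C/\lambda_n$,*

*such that, for the calibration $\tilde z=(0,1)$ and every nonempty open $V\subset U$,*

$$\mu^{\lambda_n}(V)\ge c_V\,\lambda_n^{-(2+2a)/(1+3a)}\qquad\text{for large }n.$$

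*The exponent $(2+2a)/(1+3a)$ is less than one, so (3.3) fails.*

**Proof.** Choose smooth periodic functions $b$ and $\omega$ of one variable with $b(t)=t$ on $[-2,2]$, $|\omega|\le1$ and $\omega b'=|b'|$. This is possible if the increasing and decreasing parts of $b$ are separated by intervals on which $b$ is constant. Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-\frac32,\frac32]$. For large $n$, put

$$\epsilon=n^{-(a-1)/2},\qquad\lambda^{-1}=\epsilon n^{-1-a},\qquad\kappa(t)=\epsilon n^{-1}\chi(t)\sin nt .$$

Since $|\kappa'|\le C\epsilon\to0$, we can define a smooth function $u$ by

$$u\big(x_1,\,t+b(x_1)\kappa(t)\big)=t\quad(|t|\le2),\qquad u=b(x_2)\quad\text{outside the strip }|x_2|\le2.$$

It is calibrated by the smooth field $z$ that equals $\nabla u/|\nabla u|$ in the strip and $(0,\omega(x_2))$ outside. Hence $p=-\operatorname{div}z\in\partial J(u)$.

In the strip, $p$ is the curvature of the level lines:

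$$p=\frac{b''(x_1)\kappa(u)}{(1+b'(x_1)^2\kappa(u)^2)^{3/2}} .$$

Thus $p$ is uniformly bounded and vanishes on $(-2,2)^2$. Implicit differentiation gives $|\nabla^lu|\le C_ln^{l-1}$ for $l\ge1$. The derivatives of order $l$ of $p+\omega'(x_2)$ are therefore bounded by $C_l\epsilon n^{l-1}$. By interpolation,

$$\|\lambda^{-1}Ap\|_1\le C\lambda^{-1}(1+\epsilon n^{2a})\le C .$$

Let $\phi\in C_c^\infty((-1,1)^2)$ equal $1$ on $U$, and define

$$g_n=K(u+\lambda^{-1}Ap),\qquad\tilde u_n=\phi x_2+(1-\phi)(u+\lambda^{-1}Ap).$$

Then $\tilde u_n$ is bounded in $H^1$. Since $\lambda K^*(g_n-Ku)=p$, the function $u$ is the minimizer of (1.2) for the data $g_n$. The noise is

$$g_n-K\tilde u_n=K\big(\phi(u-x_2)+\lambda^{-1}\phi Ap\big).$$

The function $\phi Ap$ is uniformly bounded, because $p$ is bounded and vanishes on $(-2,2)^2$.

On $(-1,1)^2$ we have $u-x_2=\epsilon n^{-1}F(x_1,nx_2)$, where $|F|\le1$ and $F(x_1,\cdot)$ is odd and $2\pi$-periodic. It therefore has uniformly bounded periodic antiderivatives of each order. Integration by parts in $x_2$ gives $\|\phi(u-x_2)\|_{-l}\le C_l\epsilon n^{-1-l}$ for all integers $l\ge0$. By interpolation this also holds for $l=a$. So the noise has norm at most $C/\lambda$.

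Finally, on $U$ the density of $\mu^\lambda$ is $|\nabla u|(1-z_2)\ge c\kappa(u)^2$. Hence, for large $n$,

$$\mu^\lambda(V)\ge c_V\epsilon^2n^{-2}=c_Vn^{-1-a},$$

while $\lambda=n^{(1+3a)/2}$. □

We do not know whether (3.3) holds for $a=1$, or whether (R1) and (R2) can be dropped in general.

## 4. Application to classical regularization models

The two classical examples of [3] fall under theorem 1 for every $a\ge0$. In both we take $\lambda\sim\delta^{-1}$.

### 4.1. Tikhonov regularization

For $J(u)=\frac12\|u\|_{L^2}^2$, condition (3.2) holds for every $\tilde u\in L^2$. The source condition in $U$ means $\tilde u\in H^a(U)$, and $d_\phi=\frac12\|\phi v\|_{L^2}^2$. Hence $\|u^\lambda-\tilde u\|_{L^2(V)}=O(\sqrt\delta)$ for every $V\Subset U$.

### 4.2. Maximum entropy regularization

Let $J(u)=\int(u\ln u-u+1)\,dx$ for $0\le u\in L^1$, and $J(u)=\infty$ otherwise. If $\tilde u$ has finite entropy and a positive lower bound, then (3.2) holds with $m>N/2$.

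Suppose also that $\tilde p=\ln\tilde u\in H^a(U)\cap L^\infty(U)$. Mollifying $\tilde p$ shows that $\langle\tilde p,\psi\rangle=\int\tilde p\,\psi$ for all $\psi\in L^1\cap H^{-a}$ with compact support in $U$. So the source condition holds in $U$. Choosing $\phi=1$ on $V\Subset U$, with a larger set in place of $V$ in theorem 1, we obtain

$$\int_V\Big(u^\lambda\ln\frac{u^\lambda}{\tilde u}-u^\lambda+\tilde u\Big)\,dx=O(\delta).$$

## 5. Application to total variation reconstruction

### 5.1. Piecewise constant images

**Corollary 1.** *Let $0\le a<1$ and $\lambda\sim\delta^{-1}$. Suppose that, in a neighbourhood of $\overline U$, the image $\tilde u\in H^{-a}$ is locally constant off a relatively closed smooth hypersurface $\Sigma$, across which it jumps. Then, for $V\Subset U$, $\epsilon>0$ and $\phi\in C_c^\infty(V)$,*

$$|Du^\lambda|\big(\{x\in V:\operatorname{dist}(x,\Sigma)>\epsilon\}\big)=O(\delta),\qquad\int\phi|Du^\lambda|-\int\phi|D\tilde u|=O(\delta).$$

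**Proof.** Extend the unit normal of $\Sigma$ that points towards the larger value to a smooth field $\tilde z$ with $|\tilde z|\le1$, vanishing at distance greater than $\epsilon$ from $\Sigma$. This is a calibration satisfying (R1) and (R2).

The first quantity is at most $\mu^\lambda(V)$. The second equals $\int\phi\,d\mu^\lambda-\langle\operatorname{div}(\phi\tilde z),v\rangle$. Both are $O(\delta)$ by (3.3). □

For a polygon, the corollary applies away from the corners. These rates are strictly better than the global ones, as the following example shows.

Let $N=2$ and $0<a<1$, and let $\tilde u$ be the indicator function of a square. Cutting off a corner with legs of length $r$ gives a function $u_r$ with

$$J(u_r)=J(\tilde u)-(2-\sqrt2)r,\qquad\|Ku_r-f\|_{\mathcal H}\le Cr^{1+a}.$$

The last bound follows from the embedding $L^{2/(1+a)}\subset H^{-a}$.

A variational source condition $J(\tilde u)-J(u)\le\Phi(\|Ku-f\|_{\mathcal H})$ with increasing $\Phi$, as in [6, 10, 16], therefore forces $\Phi(t)\ge ct^{1/(1+a)}$ for small $t$. The Bregman rate $\Phi(\delta)$ obtained from it is no better than $\delta^{1/(1+a)}$.

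The global loss also occurs in the minimizer itself. Take $\lambda=\delta^{-1}$, and compare $u^\lambda$ with $u_r$ in (1.2), where $r$ is a small multiple of $\delta^{1/(1+2a)}$. For small $\delta$ this gives

$$J(\tilde u)-J(u^\lambda)\ge c\,\delta^{1/(1+2a)}.$$

For the same $u^\lambda$, the variation weighted by any smooth function supported away from the corners has error $O(\delta)$.

### 5.2. Tomography

Let $K$ be the X-ray transform on $\mathbb R^N$, $N\ge2$, which is the Radon transform if $N=2$. The space $\mathcal H$ is $L^2$ on the set of all lines. After normalization, $K^*K=|D|^{-1}$ with $|D|=(-\Delta)^{1/2}$ (cf [17]). We minimize (1.2) over $\dot H^{-1/2}(\mathbb R^N)$, with $J$ the total variation on $\mathbb R^N$, and put $\xi=|D|K^*(g-f)$.

**Corollary 2.** *In this setting, theorem 2 and corollary 1 hold with $a=1/2$ for $\tilde u\in\dot H^{-1/2}(\mathbb R^N)$ and bounded $U$.*

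**Proof.** The Hahn–Banach theorem gives a field $z^\lambda$ with $|z^\lambda|\le1$ such that

$$\langle p^\lambda,\psi\rangle=\int z^\lambda\cdot\nabla\psi\qquad\text{for all }\psi\in\dot H^{-1/2}\text{ with }\nabla\psi\in L^1 .$$

Inserting mollifications of $u^\lambda$ and using (2.4) shows that $(z^\lambda,Du^\lambda)=|Du^\lambda|$. The optimality condition reads $v+\lambda^{-1}|D|p^\lambda=\xi$.

After scaling, we may choose $\chi\in C_c^\infty(B_1(0))$ equal to $1$ near $\overline U$ and regard $p=\chi p^\lambda$ as an element of $H^{1/2}(\Omega)$. Then $\|p\|_{-1}\le C$.

Let $A$ be the periodic operator $|D|$ plus the projection onto the constants. It arises from (K) for the forward operator $A^{-1/2}$. Off the diagonal, the kernel of $|D|$ on $\mathbb R^N$ is a multiple of $|x-x'|^{-N-1}$, and the periodic kernel is the sum of its translates. Since $p^\lambda$ is the divergence of a field bounded by one, it follows that

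$$\big\|Ap-|D|p^\lambda\big\|_{L^\infty(U)}\le C .$$

Hence $v+\lambda^{-1}Ap=\xi'$ in $U$, where $\|\xi'\|_{H^{-1/2}(U)}\le\delta_U+C/\lambda$. Thus lemma 1 applies. All other steps in the proofs of theorem 2 and corollary 1 take place in $U$. □

In this setting (R1) is automatic for $N\le3$, and (R2) holds with any positive order of smoothness. For the Radon transform of a square, variational source conditions give at best the Bregman rate $\delta^{2/3}$, whereas corollary 2 gives the rate $\delta$ on every compact set that avoids the four corners.
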